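# Tight Information Theoretic Generalization Bounds for Model Averaging with Every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected generalization error of an average of $K$ independently trained models when the mutual information between each model and its training data is limited. Barnes, Dytso and Poor proved a bound of order $1/K$ for Bregman losses, which for linear models requires an additional hypothesis on the algorithms. For linear models with scalar predictions, we determine the worst-case error up to universal constants for every convex loss, number of nodes, sample size and information budget. For arbitrary losses, convex or not, we give a necessary and sufficient condition for the rate $1/K$. We also extend the earlier per-node bound to all convex losses under a tail condition. In particular, the additional hypothesis can be removed for least squares, at the price of a different constant, but not for general Bregman losses.

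## I. Introduction

The generalization error of a learning algorithm compares its performance on fresh data with its performance on the training set. It can be controlled by the mutual information between the training data and the output [2]–[4]. This approach suits distributed learning, where limits on bandwidth and privacy restrict the information that leaves each node.

Barnes, Dytso and Poor [1] showed that averaging gives a further gain. Suppose that $K$ nodes hold $n$ samples each, and that each local model carries at most $n\iota$ nats about its dataset. For $R^2$-sub-Gaussian local losses, their main result [1, Theorem 4] bounds the expected generalization error of the averaged model by
$$\frac1K\sqrt{2R^2\iota}. \tag{1}$$
It covers Bregman divergences $D_F$ in location models, $\ell(w,z)=D_F(w,z)$, and in linear models, $\ell(w,(x,y))=D_F(\langle x,w\rangle,y)$. The linear case needs their Assumption 3. This requires the test-minus-training gap of $F(\langle x,w\rangle)$ for the averaged model to be at most $1/K$ times the same gap for a local model. They leave open when it holds.

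Later work extended this result in several ways. Sefidgaran, Chor and Zaidi [5] gave rate-distortion bounds and applied them to support vector machines. Chor, Sefidgaran and Zaidi [6] treated several rounds with the loss $D_F(w,z)$. Gholami and Seferoglu [7] treated local empirical risk minimizers with smooth, strongly convex losses. Wang, Long and Mao [8] obtained conditional mutual information bounds with improved dependence on $K$ for these two classes of losses. Wasserstein bounds are available for Lipschitz losses [9], [10]. To our knowledge, neither the worst-case error for a given loss nor the class of losses with rate $1/K$ has been determined.

This paper addresses both questions. For any convex loss of a scalar prediction, we show that the worst-case error is, up to universal constants,
$$\frac1K\sup_{1/K\le t\le1}\frac{\omega(t)}{t}\,\min\left\{1,\ \sqrt{t\iota}+\frac{\iota}{\log(e+\iota/t)}\right\}.$$
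Here $\omega(t)$ is the most that the loss can fall when one prediction moves a fraction $t$ of the way towards another. For predictions in $\mathbb R^m$, our upper and lower bounds differ by a factor $O(\sqrt m)$ (Theorem 2). Without any convexity or continuity assumption, the rate $1/K$ holds exactly when the loss is, along every segment, no steeper than a multiple of the entropy function (Theorem 3). Theorem 4 treats unbounded convex losses.

The main step is geometric. A single node has a large effect only if it pulls the average away from a nearby part of the boundary of the prediction set, and few nodes can do this at once.

### A. Technical Preliminaries

Logarithms are natural, losses are measurable, and all risks are assumed integrable. For a function $\psi$ on $(0,\lambda_0)$, write
$$\psi^{*-1}(y)=\inf_{0<\lambda<\lambda_0}\frac{y+\psi(\lambda)}{\lambda},$$
which is nondecreasing and concave in $y$. We use two standard facts [4]. If $S=(Z_1,\dots,Z_n)$ has independent entries, then
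$$\sum_i I(W;Z_i)\le I(W;S). \tag{2}$$
If $\log\mathbb E_Pe^{\pm\lambda(g-\mathbb E_Pg)}\le\psi(\lambda)$ on $(0,\lambda_0)$, then the Donsker–Varadhan inequality gives
$$|\mathbb E_Qg-\mathbb E_Pg|\le\psi^{*-1}(D(Q\|P)). \tag{3}$$

Bennett's function is
$$h(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-s}{1+sx}\,ds,\qquad x\ge-1. \tag{4}$$
It is the convex conjugate of $e^\lambda-1-\lambda$. Let $h^{-1}$ be its inverse on $[0,\infty)$, and put
$$\delta(p,\iota)=p\,h^{-1}(\iota/p)=\inf_{\lambda>0}\frac{\iota+p(e^\lambda-1-\lambda)}{\lambda}.$$
Thus $\delta$ is nondecreasing in each argument, and $\delta(\theta p,\theta\iota)=\theta\delta(p,\iota)$. Since $h(x)\asymp x\log(1+x)$ for $x\ge0$, we have $\delta(p,\iota)\asymp\sqrt{p\iota}+\iota/\log(e+\iota/p)$.

Throughout, $\iota>0$ is the information budget per sample, and
$$\gamma(p)=\min\{1,\delta(p,\iota)\}.$$

**Lemma 1.**

(a) $\gamma(p)$ is nondecreasing and $\gamma(p)/\sqrt p$ is nonincreasing.

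(b) If $0<p\le\frac12$ and $q=p+\gamma(p)/4$, then $D(\mathrm{Bern}(q)\|\mathrm{Bern}(p))\le\iota$.

(c) $\gamma(p)\log(e/p)\le2\sqrt{e\iota}+\iota$ for $p\le1$, and $\gamma(p)\log(1/p)\ge\frac12\min\{1,\iota\}$ for $p\le\frac12$.

*Proof.* By (4), $h(x)/x^2$ is nonincreasing. Hence $h^{-1}(y)/\sqrt y$ is nondecreasing, which gives (a).

Formula (4) also gives $h(-x)\le x^2\le3h(x)$ on $[0,1]$. With $s=q-p$, convexity of $h$ bounds the divergence in (b) by
$$p\,h\Big(\frac sp\Big)+(1-p)\,h\Big(\frac{-s}{1-p}\Big)\le4p\,h\Big(\frac sp\Big)\le p\,h\Big(\frac{4s}p\Big)\le\iota.$$

For the first part of (c), take $\lambda=s\log(e/p)$ with $s=\min\{1,\sqrt{\iota/e}\}$. Then $p(e^\lambda-1-\lambda)\le es^2$, so
$$\gamma(p)\log(e/p)\le\iota/s+es\le2\sqrt{e\iota}+\iota.$$
For the second part, let $s=\min\{1,\iota\}/(2\log(1/p))<1$. Then $p\,h(s/p)\le s\log(1+s/p)\le2s\log(1/p)\le\iota$, so $\gamma(p)\ge s$. ∎

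## II. Distributed Learning and Model Averaging

There are $K\ge2$ nodes. Node $k$ holds $S_k=(Z_{1,k},\dots,Z_{n,k})$, and all $nK$ samples are i.i.d. with law $\pi$. The node computes $W_k$ from $S_k$ and independent private randomness. Different nodes may use different algorithms. With $\widehat W=\frac1K\sum_kW_k$ and a fresh sample $Z\sim\pi$, the expected generalization error is
$$\mathbb E\Delta=\mathbb E\,\ell(\widehat W,Z)-\frac1{nK}\sum_{i,k}\mathbb E\,\ell(\widehat W,Z_{i,k}).$$

We first consider linear models with $m$ outputs:
$$\ell(w,(x,y))=\phi_y(wx),\qquad w\in\mathbb R^{m\times d},\quad x\in\mathbb R^d.$$
Each $\phi_y$ is a real function on a convex set $\mathcal U_y\subseteq\mathbb R^m$. We require $W_kX\in\mathcal U_Y$ almost surely, where $Z=(X,Y)$. The linear models of [1] have $m=1$ and $\phi_y=D_F(\cdot,y)$. Taking $d=1$ and $x=1$ gives an arbitrary loss on weights in $\mathbb R^m$, so our upper bounds also cover nonlinear models.

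Fix the loss. Let $G^+$ and $G$ be the suprema of $\mathbb E\Delta$ and $|\mathbb E\Delta|$, respectively, over all $d$, all $\pi$, and all algorithms with $I(W_k;S_k)\le n\iota$ for every $k$. By (2), this constraint implies
$$\frac1{nK}\sum_{i,k}I(W_k;Z_{i,k})\le\iota. \tag{5}$$
All our upper bounds on $G$ hold under the weaker condition (5).

A *profile* of the loss is a function
$$f(t)=\phi_y(u+t(v-u)),\qquad 0\le t\le1,\quad u,v\in\mathcal U_y.$$
Reversing a profile, or restricting it to a subinterval and rescaling, gives another profile. Write $f_j=f(j/K)-f((j-1)/K)$, and define
$$\beta_j=\sup_f|f_j|,\qquad \omega(t)=\sup_f\,[f(0)-f(t)],$$
where the suprema are over all profiles.

### A. Tight Bounds

The first lemma limits how many nodes can be influential. It is a form of the total sensitivity bound for finite-dimensional families of nonnegative functions, an idea due to Langberg and Schulman [11].

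**Lemma 2.** Let $u_1,\dots,u_K\in\mathcal U_y$ have mean $\hat u$, and let $\hat u_{-k}$ be the mean with $u_k$ omitted. There are integers $1\le J_k\le\lceil K/2\rceil$, measurable in the points, such that
$$|\phi_y(\hat u)-\phi_y(\hat u_{-k})|\le\beta_{J_k},\qquad\sum_{k=1}^K\frac1{J_k}\le2(m+1).$$

*Proof.* Let $H$ be the convex hull of the points, and let $\xi_k=u_k-\hat u_{-k}$. Take $J_k$ to be the largest $j\le\lceil K/2\rceil$ for which $\hat u-j\xi_k/K\in H$. The value $j=1$ qualifies, because $\hat u-\xi_k/K=\hat u_{-k}$.

Put $u=\hat u-J_k\xi_k/K$ and $v=u+\xi_k$. The point $v$ lies between $\hat u$ and $u_k$, so $u,v\in H$. For the corresponding profile, $f_{J_k}=\phi_y(\hat u)-\phi_y(\hat u_{-k})$. This proves the first claim.

Next we find an affine function $a_k\ge0$ on $H$ such that
$$0<\sum_la_k(u_l)\le2J_k\,a_k(u_k). \tag{6}$$
If $J_k=\lceil K/2\rceil$, take $a_k\equiv1$. Otherwise, separation gives an affine $a_k\ge0$ on $H$ with
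$$0>a_k\Big(\hat u-\frac{J_k+1}K\xi_k\Big)\ge a_k(\hat u)-\frac{J_k+1}K\,a_k(u_k).$$
Since $Ka_k(\hat u)=\sum_la_k(u_l)$, this implies (6).

The matrix $P_{kl}=a_k(u_l)/\sum_{l'}a_k(u_{l'})$ is stochastic, so its eigenvalues have modulus at most one. Its rows are evaluations of affine functions, so its rank is at most $m+1$. Therefore $\sum_k1/(2J_k)\le\operatorname{tr}P\le m+1$. ∎

**Theorem 1 (Arbitrary Losses).** Let $r=2(m+1)$. Under (5),
$$|\mathbb E\Delta|\le5\max_{1\le j\le\lceil K/2\rceil}\beta_j\,\gamma\big(\min\{1,rj/K\}\big).$$

*Proof.* We may assume that the maximum, denoted by $M$, is finite. Let $\widehat W_{-k}$ be the average of the models other than $W_k$, and put
$$T_k=\ell(\widehat W,Z)-\ell(\widehat W_{-k},Z).$$
Lemma 2, applied to the predictions $W_kX$, gives $|T_k|\le\beta_{J_k}$ and $\sum_k1/J_k\le r$.

Let $\rho_{i,k}$ be the density of the law of $(W_k,Z_{i,k})$ with respect to that of $(W_k,Z)$, evaluated at $(W_k,Z)$. The other nodes are independent of both pairs. Hence this is also the density of $(W_1,\dots,W_K,Z_{i,k})$ with respect to $(W_1,\dots,W_K,Z)$. Moreover, $\ell(\widehat W_{-k},\cdot)$ has the same expectation at $Z$ and at $Z_{i,k}$. It follows that
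$$\mathbb E\Delta=\frac1{nK}\sum_{i,k}\mathbb E[T_k(1-\rho_{i,k})]. \tag{7}$$

Set $\eta_{i,k}=h(|\rho_{i,k}-1|)$. By (4), $h(|x|)\le h(x)$, so $\mathbb E\eta_{i,k}\le I(W_k;Z_{i,k})$. Define
$$p_k=\min\{1,rJ_k/K\},\qquad\theta_{i,k}=\max\{1/p_k,\ \eta_{i,k}/\iota,\ |\rho_{i,k}-1|\}.$$
Monotonicity and homogeneity of $\delta$ give
$$|\rho_{i,k}-1|=\delta(1,\eta_{i,k})\le\theta_{i,k}\,\delta(p_k,\iota).$$
Also $|\rho_{i,k}-1|\le\theta_{i,k}$. Therefore
$$|T_k(1-\rho_{i,k})|\le\beta_{J_k}\gamma(p_k)\,\theta_{i,k}\le M\theta_{i,k}.$$

It remains to average the three terms defining $\theta_{i,k}$. We have $\frac1K\sum_k1/p_k\le1+\frac1r\sum_k1/J_k\le2$. The average of $\mathbb E\eta_{i,k}/\iota$ is at most $1$ by (5). Finally, $\mathbb E|\rho_{i,k}-1|\le2$. So the average of $\mathbb E\theta_{i,k}$ is at most $5$, and (7) finishes the proof. ∎

For lower bounds we use the familiar device of a learner that weakly memorizes its inputs. The Bernstein polynomial of a profile $f$ and its derivative are
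$$B_K(p)=\mathbb Ef(N/K),\qquad B_K'(p)=K\,\mathbb Ef_{N'+1},$$
where $N\sim\mathrm{Bin}(K,p)$ and $N'\sim\mathrm{Bin}(K-1,p)$.

**Lemma 3.** For every profile and every $0<p\le\frac12$,
$$-B_K'(p)\le\frac{4KG^+}{\gamma(p)},\qquad|B_K'(p)|\le\frac{4KG}{\gamma(p)}.$$

*Proof.* Let the profile be given by $y,u,v$, and put $q=p+\gamma(p)/4$. Take $Y=y$, and let $X$ be uniform on the standard basis $e_1,\dots,e_d$. Given $S_k$, node $k$ draws the columns of $W_k$ independently from $\{u,v\}$. Column $a$ equals $v$ with probability $q$ if $e_a$ occurs in $S_k$, and with probability $p$ otherwise.

Let $P_0$ be the law under which every column uses probability $p$. At most $n$ columns use $q$, so Lemma 1(b) gives
$$I(W_k;S_k)\le\mathbb E\,D(P_{W_k|S_k}\|P_0)\le n\iota.$$

A given test or training input coincides with another training input with probability at most $nK/d$. Off this event, the number of nodes predicting $v$ is $\mathrm{Bin}(K,p)$ at a test input. At a training input, it is the sum of independent $\mathrm{Bin}(K-1,p)$ and $\mathrm{Bern}(q)$ variables. The loss takes only the values $f(j/K)$, so
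$$\lim_{d\to\infty}\mathbb E\Delta=-(q-p)\,\mathbb Ef_{N'+1}=-\frac{\gamma(p)}{4K}B_K'(p). \tag{8}$$
Both claims follow. ∎

We can now prove the main result.

**Theorem 2 (Linear Models with Convex Loss).** Suppose that each $\phi_y$ is convex, and let
$$\Gamma=\frac1K\sup_{1/K\le t\le1}\frac{\omega(t)}t\,\gamma(t).$$
Then, for all $K\ge2$, $n\ge1$ and $\iota>0$,
$$\frac{\Gamma}{48}\le G^+\le G\le10\sqrt m\;\Gamma.$$

*Proof.* By convexity, the increments $f_j$ are nondecreasing and $\omega(t)/t$ is nonincreasing. For $j\le\lceil K/2\rceil$, put $j'=K-j+1\ge j$. Comparing $f_j$ with the first $j$ increments and with the last $j'$ increments gives
$$-f_j\le\frac{\omega(j/K)}j,\qquad f_j\le\frac{\omega(j'/K)}{j'}\le\frac{\omega(j/K)}j.$$
So $\beta_j\le\omega(j/K)/j$. Lemma 1(a) gives $\gamma(\min\{1,rt\})\le\sqrt r\,\gamma(t)$. Theorem 1 now yields $G\le5\sqrt r\,\Gamma\le10\sqrt m\,\Gamma$.

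For the lower bound, assume $G^+<\infty$ and fix a profile. For $t\le\frac12$, Lemmas 3 and 1(a) give
$$B_K(0)-B_K(t)\le\frac{4KG^+}{\gamma(t)}\int_0^t\sqrt{t/p}\,dp=\frac{8KG^+t}{\gamma(t)}.$$
The polynomial $B_K$ is convex, because the $f_j$ are nondecreasing. Thus $(B_K(0)-B_K(t))/t$ is nonincreasing. Since $\gamma(t)\le\sqrt2\,\gamma(\frac12)$ for $t\le1$, we obtain
$$B_K(0)-B_K(t)\le\frac{12KG^+t}{\gamma(t)},\qquad0<t\le1. \tag{9}$$
The functions $B_K$ and $f$ agree at the endpoints. Taking $t=1$ and the supremum over profiles therefore gives
$$\omega(1)\le12KG^+/\gamma(1). \tag{10}$$

Now let $1/K\le t\le1$, and suppose that $A=f(0)-f(t)\ge0$. For every $s\in[0,1]$,
$$f(0)-f(s)\ge A\min\{1,s/t\}-s\,\omega(1). \tag{11}$$
For $s\le t$, this follows from convexity. For $s>t$, it follows from $f(s)-f(t)\le\frac{s-t}{1-t}\,\omega(1)\le s\,\omega(1)$.

Let $N\sim\mathrm{Bin}(K,t)$ and $V=N/(Kt)$. Then $\mathbb EV=1$ and $\mathbb EV^2\le2$, so
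$$\mathbb E\min\{1,V\}\ge\mathbb E[V-V^2/4]\ge\tfrac12.$$
Taking expectations in (11) with $s=N/K$, and using (9) and (10), gives
$$A\le2[B_K(0)-B_K(t)]+2t\,\omega(1)\le\frac{48KG^+t}{\gamma(t)}.$$
The supremum over profiles and over $t$ gives $\Gamma\le48G^+$. ∎

The same construction shows that no choice of $F$ makes Assumption 3 of [1] automatic. Let $F$ be strictly convex, and apply (8) to $f=F$ on $[0,1]$. As $d\to\infty$, the gap for the averaged model tends to $-(q-p)B_K'(p)/K$. The gap for a local model tends to $-(q-p)[F(1)-F(0)]$. Since
$$B_K'(0)=K[F(1/K)-F(0)]<F(1)-F(0),$$
the assumption fails for small $p$ and large $d$. This holds for every $K\ge2$, $n\ge1$ and $\iota>0$.

### B. General Models and Losses

We now drop convexity. Put $\kappa(p)=\log(1/\min\{p,1-p\})$. Let $\Lambda\in[0,\infty]$ be the least constant such that every profile satisfies
$$|f(t)-f(s)|\le\Lambda\int_s^t\kappa(p)\,dp,\qquad0\le s<t\le1.$$
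This allows the slope to diverge at the endpoints as fast as that of $p\log p$.

**Theorem 3 (Losses with Rate $1/K$).** For every loss, every $n\ge1$ and every $\iota>0$,
$$G\le\frac{17\Lambda}K\,\log\big(e\min\{2m+2,K\}\big)\,(\sqrt\iota+\iota) \tag{12}$$
and
$$\liminf_{K\to\infty}KG\ge\frac\Lambda8\min\{1,\iota\}. \tag{13}$$
In particular, $G=O(1/K)$ if and only if $\Lambda<\infty$.

*Proof.* For $j\le K/2$, monotonicity of $\log(1/p)$ gives
$$\beta_j\le\frac\Lambda j\int_0^{j/K}\log\frac1p\,dp=\frac\Lambda K\log\frac{eK}j.$$
The resulting bound also holds for $j=(K+1)/2$, since $\kappa\le\log3\le\log(eK/j)$ on that step.

With $p=\min\{1,rj/K\}$ we have $K/j\le\min\{r,K\}/p$. Hence
$$\log(eK/j)\le\log(e/p)\,\log(e\min\{r,K\}).$$
Theorem 1 and Lemma 1(c) now give (12), since $10\sqrt e<17$.

For (13), suppose that the lower limit is finite, and take any $A>8\liminf KG/\min\{1,\iota\}$. Apply Lemmas 3 and 1(c) to each profile and to its reversal. Along an infinite sequence of values of $K$, every profile then satisfies
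$$|B_K(t)-B_K(s)|\le A\int_s^t\kappa(p)\,dp,\qquad 0\le s<t\le 1. \tag{14}$$
If $f$ is continuous, then $B_K\to f$ by Bernstein's theorem. To conclude that $\Lambda\le A$, it is therefore enough to show that all profiles are continuous.

Taking $(s,t)=(0,1)$ in (14), and using closure under restriction, shows that every profile has oscillation at most $2A$. We claim that $\beta_1\to0$ along the sequence. Otherwise, a diagonal argument gives a subsequence and profiles $f^{(K)}$ such that
$$f^{(K)}(j/K)-f^{(K)}(0)\to c_j\quad\text{for each }j\ge0,$$
with $|c_j|\le2A$ and $c_1\ne0$. By the Poisson limit theorem, their Bernstein polynomials satisfy
$$B_K(\lambda/K)-B_K(0)\to e^{-\lambda}\sum_{j\ge0}c_j\frac{\lambda^j}{j!}\qquad(\lambda>0).$$
By (14), this limit is zero for every $\lambda$. That forces $c_1=0$, a contradiction.

Finally, let $|t-s|\le1/(2K)$. The interval between $s$ and $t$ can be extended in one direction, inside $[0,1]$, to $K$ times its length. Hence $|f(t)-f(s)|\le\beta_1$, and $f$ is continuous. ∎

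The logarithm in (12) is necessary when $m=2K$. Take the probability simplex with coordinates indexed by $\{1,\dots,K\}\times\{0,1\}$. Put $g(j)=\min\{\sqrt K,(K/2-j)_+\}$ and
$$\phi(u)=\log K\cdot\max_{c\in\{0,1\}^K}\Big(\frac{g(\sum_kc_k)}K-\sum_ku_{k,1-c_k}\Big)_+.$$
Each profile is convex, is $(\log K)$-Lipschitz, and takes values in $[0,K^{-1/2}\log K]$. For almost every $p\le\frac12$, it follows that
$$|f'(p)|\le\log K\cdot\min\{1,1/(p\sqrt K)\}\le4\log(1/p).$$
Thus $\Lambda\le4$.

Let node $k$ run the algorithm of Lemma 3 on the vertices $(k,0)$ and $(k,1)$, with $p=\frac12$. Since $g$ is $1$-Lipschitz, the loss at the average of the vertices $(k,c_k)$ is $g(\sum_kc_k)\log K/K$. As in (8),
$$\lim_{d\to\infty}\mathbb E\Delta\ge\frac{\gamma(1/2)\log K}{4K}\,\Pr\Big(\frac K2-\sqrt K\le N'\le\frac K2-1\Big).$$
By the central limit theorem, this has order $\sqrt\iota\,\log K/K$ for $\iota\le1$.

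The worst case is infinite for losses of unbounded oscillation, so these need a tail condition. The next theorem gives the per-node bound of [1] for every convex loss. Its tail condition concerns local models that have been dilated about their means.

**Theorem 4 (Unbounded Convex Losses).** Let $\ell(\cdot,z)$ be convex on $\mathbb R^d$, and let each $W_k$ be integrable. Put $\mu=\mathbb E\widehat W$, $D_k=W_k-\mathbb EW_k$, and
$$M_k=\max_\pm\ell(\mu\pm2D_k,Z)-\ell(\mu,Z)\ge0.$$
Suppose that $\log\mathbb E\cosh(2\lambda M_k)\le\psi(\lambda)<\infty$ for all $k$ and $0<\lambda<\lambda_0$. Then
$$|\mathbb E\Delta|\le\frac1{nK^2}\sum_{i,k}\psi^{*-1}\big(I(W_k;Z_{i,k})\big)\le\frac1{K^2}\sum_k\psi^{*-1}\Big(\frac{I(W_k;S_k)}n\Big).$$

*Proof.* Let $A_k=\frac1K\sum_{l\ne k}D_l$, and define
$$H_k(v,z)=\mathbb E\,\ell(\mu+A_k+v,z),\qquad g_k(v,z)=K[H_k(v/K,z)-H_k(0,z)].$$
Convexity and $\mathbb EA_k=0$ give
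$$\begin{aligned}g_k(v,z)&\le H_k(v,z)-\ell(\mu,z)\\&\le\tfrac12[\ell(\mu+2v,z)-\ell(\mu,z)]+\tfrac12\mathbb E[\ell(\mu+2A_k,z)-\ell(\mu,z)].\end{aligned}$$
The point $\mu+2A_k$ is the average of $\mu$ and the points $\mu+2D_l$ with $l\ne k$. So the last expectation is at most $\frac1K\sum_l\mathbb E[M_l\mid Z=z]$. This also shows that $H_k(\cdot,z)$ is finite for almost every $z$. Convexity further gives $g_k(v,z)\ge-g_k(-v,z)$. Therefore $g=g_k(D_k,Z)$ satisfies
$$|g|\le\frac12M_k+\frac1{2K}\sum_l\mathbb E[M_l\mid Z].$$
For an independent copy $g'$, Jensen's inequality now yields
$$\mathbb Ee^{\pm\lambda(g-\mathbb Eg)}\le\mathbb E\cosh(\lambda(g-g'))\le\mathbb E\cosh(2\lambda g)\le e^{\psi(\lambda)}.$$
Since $A_k$ is independent of $(D_k,Z_{i,k})$,
$$\mathbb E\Delta=\frac1{nK^2}\sum_{i,k}\big[\mathbb Eg_k(D_k,Z)-\mathbb Eg_k(D_k,Z_{i,k})\big].$$
The first bound follows from (3). The second follows from (2) and concavity. ∎

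For least squares, a condition on the local loss itself is enough, and Assumption 3 of [1] is not needed.

**Corollary 1 (Least Squares).** Let $\ell(w,(x,y))=(\langle x,w\rangle-y)^2$. Suppose that each $W_k$ is integrable, and that each $\ell(W_k,Z)$ is $R^2$-sub-Gaussian with mean at most $L_0$. Then
$$|\mathbb E\Delta|\le\frac{50}{nK^2}\sum_{i,k}\sqrt{2(R^2+L_0^2)\,I(W_k;Z_{i,k})}.$$

*Proof.* Let $\zeta_k=\langle X,W_k\rangle-Y$. The residual of $\mu\pm2D_k$ is
$$\frac1K\sum_l\mathbb E[\zeta_l\mid Z]\pm2\zeta_k\mp2\,\mathbb E[\zeta_k\mid Z].$$
The absolute values of the coefficients sum to $5$. Hence $M_k/25$ is at most a convex combination of $\zeta_k^2$ and the variables $\mathbb E[\zeta_l^2\mid Z]$. Also
$$\mathbb E\cosh(s\zeta_l^2)\le\cosh(sL_0)\,e^{s^2R^2/2}\le e^{s^2(R^2+L_0^2)/2}.$$
Apply Theorem 4 with $\psi(\lambda)=(50\lambda)^2(R^2+L_0^2)/2$. ∎

The term $L_0$ cannot be omitted. In Lemma 3, take $y=0$, $u=-1$, $v=1$ and $p=\frac14$. The local loss is identically one, so $R=0$. However, $B_K'(\frac14)=-2(1-1/K)$, so the limit (8) is positive.

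### C. Privacy and Communication Constraints

As in [1], constraints on the nodes enter through the mutual information.

**Corollary 2.** If each $W_k$ takes at most $2^b$ values, then the upper bounds in Theorems 1–3 hold for $|\mathbb E\Delta|$ with $\iota=(b\log2)/n$. If $p(w_k|s_k)\le e^\varepsilon p(w_k|s_k')$ for all $w_k,s_k,s_k'$, then they hold with $\iota=\min\{\varepsilon,(e-1)\varepsilon^2\}/n$.

*Proof.* In the first case, $I(W_k;S_k)\le H(W_k)\le b\log2$. In the second, the density $\rho$ of the joint law with respect to the product law lies in $[e^{-\varepsilon},e^\varepsilon]$. So $I(W_k;S_k)\le\varepsilon$. For $\varepsilon\le1$, we also have
$$I(W_k;S_k)\le\mathbb E[(\rho-1)\log\rho]\le\varepsilon(e^\varepsilon-1)\le(e-1)\varepsilon^2,$$
where the expectation is under the product law. ∎

## III. Iterative Algorithms

Suppose that in round $t=1,\dots,T$, node $k$ computes $W_k^t$ from the global model $W^{t-1}$, a fresh batch $S_{t,k}$ of $n$ samples, and fresh private randomness. The server sets $W^t=\frac1K\sum_kW_k^t$. Local predictions are again required to lie in $\mathcal U_Y$.

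Following [1], let $\Delta_{\mathsf{sgd}}$ be the average over rounds of the population risk of $W^t$ minus its empirical risk on that round's batches. This differs from the error of the final model on all the data, which is studied in [6].

**Corollary 3.** If $\Lambda<\infty$, then $|\mathbb E\Delta_{\mathsf{sgd}}|$ is at most the right side of (12), with
$$\iota=\frac1{nKT}\sum_{t,k}I(W_k^t;S_{t,k}\mid W^{t-1}).$$

*Proof.* Conditionally on $W^{t-1}$, round $t$ is an instance of Section II. Apply (12) under condition (5), and average using the concavity of $\sqrt\iota+\iota$. ∎

## IV. Examples

The first three examples evaluate Theorem 2 with $m=1$.

*Failure of (1) without Assumption 3.* Take $F(u)=e^{-u}$, the label $y=K$, and $\mathcal U_y=[0,K]$. The Bregman loss lies in $[0,1]$, so at $\iota=1$ formula (1) would give $1/(\sqrt2K)$. However, $\omega(1/K)\ge1-e^{-1}-e^{-K}>0.49$. Theorem 2 and Lemma 1(c) give
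$$G^+\ge\frac1{200\log K}.$$
Thus a bounded local Bregman loss does not guarantee any polynomial gain from averaging. In particular, the tail condition in Theorem 4 cannot in general be placed on the local loss alone.

*Intermediate rates for a fixed loss.* Take $y=1$, $\mathcal U_y=[0,1]$ and $\iota=1$. Then $\gamma(t)\asymp1/\log(e/t)$. For $F(u)=-u^\alpha$ with $0<\alpha<1$, we have $\omega(t)=t^\alpha-\alpha t$. Hence, with constants depending on $\alpha$,
$$G\asymp\frac1{K^\alpha\log K}.$$
For $F(u)=u\log u$, we have $\omega(t)=t\log(e/t)$. Here $G\asymp1/K$, although the loss is not Lipschitz.

*Hinge loss.* Let $\phi(u)=(1-u)_+$ on $[0,c]$, where $1\le c\le K$. Then $\omega(t)=\min\{1,ct\}$ and $G\asymp(c/K)\gamma(1/c)$. For $\iota\le1/c$, this has order $\sqrt{c\iota}/K$. The Lipschitz constant and Pinsker's inequality give only $c\sqrt\iota/K$.

*Gaussian mean estimation.* Let $\pi=\mathcal N(\mu,\sigma^2I_d)$ and $\ell(w,z)=\|w-z\|^2$. Let $W_k$ be the local sample mean, with $n\ge2$. Then $I(W_k;Z_{i,k})=\frac d2\log\frac n{n-1}$.

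Subtracting $\|w-\mu\|^2$ from the loss leaves $\mathbb E\Delta$ unchanged and makes the loss affine in $w$. For this loss, $M_k=4|\langle D_k,Z-\mu\rangle|$, and we may take
$$\psi(\lambda)=-\frac d2\log\Big(1-\frac{64\lambda^2\sigma^4}n\Big).$$
Choosing $\lambda=1/(8\sigma^2)$ in Theorem 4 gives
$$|\mathbb E\Delta|\le\frac{8\sigma^2d}{(n-1)K}.$$
The true value is $2\sigma^2d/(nK)$, while the mutual information bound in [1] has order $1/(K\sqrt n)$. For a single node, information theoretic bounds of the correct order in $n$ were already known [12], [13].

## References

[1] L. P. Barnes, A. Dytso, and H. V. Poor, "Improved information theoretic generalization bounds for distributed and federated learning," arXiv:2202.02423.

[2] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, 2020.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NIPS*, 2017.

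[4] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[5] M. Sefidgaran, R. Chor, and A. Zaidi, "Rate-distortion theoretic bounds on generalization error for distributed learning," *NeurIPS*, 2022.

[6] R. Chor, M. Sefidgaran, and A. Zaidi, "More communication does not result in smaller generalization error in federated learning," arXiv:2304.12216.

[7] P. Gholami and H. Seferoglu, "Differentiated aggregation to improve generalization in federated learning," *Trans. Mach. Learn. Res.*, 2025.

[8] Z. Wang, C. Long, and Y. Mao, "Generalization in federated learning: A conditional mutual information framework," *ICML*, 2025.

[9] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, and M. Skoglund, "Tighter expected generalization error bounds via Wasserstein distance," *NeurIPS*, 2021.

[10] D. Filatrella, R. Thobaben, and M. Skoglund, "A hierarchical sampling framework for bounding the generalization error of federated learning," arXiv:2605.03499.

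[11] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," *SODA*, 2010.

[12] X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, "Fast rate generalization error bounds: Variations on a theme," *ITW*, 2022.

[13] R. Zhou, C. Tian, and T. Liu, "Exactly tight information-theoretic generalization error bound for the quadratic Gaussian problem," *ISIT*, 2023.
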